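# Matching the Law of Fractional White Noises Takes Almost One Inducing Variable per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional noise can be brought into a neural stochastic differential equation (SDE) by making its $N$ increments independent given $M$ inducing variables. The increments then have a covariance of the form "rank $M$ plus diagonal". We ask how small $M$ can be, over all laws with such a covariance, if the Kullback–Leibler (KL) divergence to the true joint law is to be small. For fractional Gaussian noise with Hurst exponent $H\neq1/2$, even a divergence of $o(N)$ forces $M=N-o(N)$. For a fixed divergence, the largest saving $N-M$ has exact order $N^{2H}$ when $H<1/4$ and $N^{4H/(1+4H)}$ when $1/4<H<1/2$. When $H>1/2$, it lies between constant multiples of $N/\log N$ and $N/\sqrt{\log N}$. For Riemann–Liouville noise with a Lipschitz Hurst function $h$, a divergence of $o(N)$ forces $M/N$ to be asymptotically at least the measure of $\{h\ne1/2\}$. The main tool is a bound on the number of small eigenvalues of the fractional covariance minus an arbitrary bounded diagonal matrix.

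## 1 Introduction

SDE solvers are designed for independent increments, while the increments of fractional noise are correlated at every lag. Tong, Nguyen-Tang, Tran and Choi [19] reconcile the two with a sparse Gaussian process (GP). They draw $M$ inducing variables once and then sample the $N$ increments independently given that draw. The method is meant for $M\ll N$. Its analysis measures error in KL divergence and appeals to eigenvalue decay to argue that the approximate noise is close to the true one.

There are many ways to try to improve this sampler. One can optimize the inducing locations, use general inducing features, learn the residual variances, or pass a non-Gaussian latent variable through a network whose last hidden layer has width $M$. In every case the covariance remains a matrix of rank at most $M$ plus a diagonal. We prove lower bounds for this entire class and give constructions within it.

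For fractional Gaussian noise and a fixed positive bound on the KL divergence of the joint law, we obtain the following, up to constant factors.

| Hurst exponent | Largest saving $N-M$ |
|---|---|
| $0<H<1/4$ | $N^{2H}$ |
| $H=1/4$ | between $\sqrt{N/\log N}$ and $\sqrt N$ |
| $1/4<H<1/2$ | $N^{4H/(1+4H)}$ |
| $H=1/2$ | $N$ (the increments are independent) |
| $1/2<H<1$ | between $N/\log N$ and $N/\sqrt{\log N}$ |

The difficulty lies in the free diagonal. A stationary Gaussian AR(1) sequence is also correlated at every lag, yet $\lfloor N/2\rfloor$ inducing variables represent it exactly, by conditioning on every second coordinate. A lower bound has to exclude all devices of this kind, including approximate and non-periodic ones.

We make three contributions. First, we prove that no fixed fraction of the variables can be saved when $H\neq1/2$, by means of an eigenvalue bound that holds for every bounded diagonal. Second, we find the exact order of the saving for $H<1/2$, $H\neq1/4$, and construct a nearly linear saving for $H>1/2$. Third, we extend the obstruction to the time-varying Riemann–Liouville noise of [19].

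## 2 Related work

**Sparse GPs and fractional noise** The sampler of [19] adapts the pseudo-input method of [16]. The bounds in [2, 3] concern variational posteriors given noisy data, and [3] includes lower bounds on the number of inducing variables. Stein [17] shows that a low-rank matrix plus a multiple of the identity can be a poor approximation in KL divergence. These results do not optimize over all diagonals. Markovian approximations [4, 6] use a latent state that evolves in time, and so lie outside our class.

**Factor analysis** Finding the least rank in an exact low-rank plus diagonal decomposition is the Frisch problem; see [12] for a survey. Ledermann's bound [10] limits the saving to $O(\sqrt N)$ for generic matrices, but says nothing about a given one. Reiersøl [13] proved that the saving is exactly one when the inverse covariance is entrywise positive. This settles exact decompositions for $H<1/2$, and Theorem 3 makes the underlying Perron–Frobenius idea quantitative. We know of no earlier result forcing $M=N-o(N)$ for $H>1/2$, even for exact decompositions.

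**Density of states** A Toeplitz matrix minus a diagonal is a lattice Schrödinger operator. Craig and Simon [5] proved log-Hölder continuity of the density of states for ergodic discrete Schrödinger operators. Bourgain and Klein [1] allow any bounded potential and any translation-invariant hopping of finite range. Fractional hopping has been studied with independent random potentials [7]. Theorem 2 allows both infinite range and an arbitrary bounded potential. Its proof borrows complex quasi-momenta from Thomas [18] and the use of subharmonicity from Herman [8] and [5]. Our symbol has a branch point on the unit circle, so the usual complex conjugation is unavailable. The new step replaces it with a comparison, up to small rank, on a short real interval.

## 3 Background

### 3.1 Fractional white noise

The normalized increments of fractional Brownian motion on a uniform grid form *fractional Gaussian noise*. Its law is $P_N^H=\mathcal N(0,K_N^H)$, where

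$$(K_N^H)_{ab}=r(a-b),\qquad r(j)=\tfrac12\big(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H}\big).$$

Write $T_N(\chi)$ for the $N\times N$ matrix with entries $\frac1{2\pi}\int_0^{2\pi}\chi(\theta)e^{i(a-b)\theta}d\theta$. By [15], $K_N^H=T_N(f)$ with

$$f(\theta)=c_H(1-\cos\theta)\sum_{n\in\mathbb Z}|\theta+2\pi n|^{-1-2H},\qquad c_H=2\sin(\pi H)\Gamma(2H+1).\tag{1}$$

The model in [19] uses the Riemann–Liouville variant

$$B_t=\frac1{\Gamma(h(t)+1/2)}\int_0^t(t-s)^{h(t)-1/2}\,dW_s,\qquad t\in[0,1].\tag{2}$$

We denote the law of $(B_{a/N}-B_{(a-1)/N})_{a\le N}$ by $P_N^{\mathrm{RL},h}$.

### 3.2 Sparse Gaussian processes and factor laws

A law on $\mathbb R^N$ is an **$M$-factor law** if it has finite second moments and its covariance is

$$\Sigma=R+D,\qquad R\succeq0,\quad\operatorname{rank}R\le M,\quad D\succeq0\text{ diagonal}.\tag{3}$$

This covers every square-integrable model $Y_a=b_a+w_a^\top u+\xi_a$ in which $u\in\mathbb R^M$ and the $\xi_a$ are centered and uncorrelated given $u$. The law of $u$ is arbitrary, and the variances of the $\xi_a$ may depend on $u$. In particular it covers equations (9)–(11) of [19], for any inducing locations and any discretization of the kernel.

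For $\eta>0$, the **saving** $s_\eta(P)$ is the largest $N-M$, with $0\le M\le N$, such that some $M$-factor law $Q$ has $\mathrm{KL}(Q\|P)\le\eta$. Rescaling the coordinates does not change it.

## 4 Lower Bounds on the Number of Inducing Variables

This section gives a bound for all $H\neq1/2$ and the spectral estimate behind it. We then sharpen the bound for rough noise and treat the noise (2).

### 4.1 A bound for every $H\ne1/2$

**Theorem 1** (No linear saving)**.** *Let $H\in(0,1)\setminus\{1/2\}$. There is $C=C(H)$ such that, for all $N\ge1$ and $\eta>0$,*

$$s_\eta(P_N^H)\le C\left(\frac{N}{\sqrt{\log(2+N/\eta)}}+N^{2/3}\right).$$

Thus, if $M\le(1-\delta)N$ and $\delta\ge C'N^{-1/3}$, every $M$-factor law has divergence at least $Ne^{-C'/\delta^2}$, for a suitable $C'=C'(H)$. Letting $\eta\to0$ shows that an exact decomposition needs $M\ge N-CN^{2/3}$.

**Remark** For a scalar SDE with a fixed initial state and a nowhere vanishing diffusion coefficient, the Euler path is an invertible function of the increments. Our bounds therefore also hold for the KL divergence between Euler paths driven by the approximate and the true noise.

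### 4.2 Counting small eigenvalues

Let $\nu(A,\varepsilon)$ be the number of singular values of a square matrix $A$ that are at most $\varepsilon$.

**Theorem 2** (Small eigenvalues for an arbitrary diagonal)**.** *Let $H\in(0,1)\setminus\{1/2\}$ and $\Lambda>0$. For every $N$, every real diagonal $D$ with $\|D\|\le\Lambda$, and every $\varepsilon\in(0,1/2]$,*

$$\nu(K_N^H-D,\varepsilon)\le C\left(\frac N{\sqrt{\log(1/\varepsilon)}}+N^{2/3}\right).$$

*The constant $C=C(H,\Lambda)$ is locally bounded in $H$. The same bound, with $C=C(s,\Lambda)$, holds with $K_N^H$ replaced by the discrete fractional Laplacian $T_N((2\sin\frac\theta2)^{2s})$, for $s\in(0,1)\setminus\{1/2\}$.*

The proof shifts the argument of the symbol by a complex number $z$. For small real $z$, the shift is a diagonal unitary conjugation up to an error of small approximate rank, so half of the small singular values survive. For a suitable imaginary $z$, the symbol dominates $D$ and the determinant has modulus at least one. A holomorphic determinant can satisfy both conditions only if there are few small singular values. Appendix B proves Theorems 1 and 2.

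### 4.3 Rough noise

**Theorem 3** (Polynomial savings)**.** *Let $H\in(0,1/2)$ and $\eta>0$. There is $C=C(H,\eta)$ such that, for all $N$,*

$$s_\eta(P_N^H)\le C\,N^{\min\{2H,\ 4H/(1+4H)\}}.$$

In the range $1/3<H<1/2$ analyzed in [19], at most $O(N^{2/3})$ variables can therefore be saved. The proof uses the positivity of the precision matrix. We take a random vector in the near-degenerate eigenspace created by a factor law, and show that taking absolute values gains more in the quadratic form than localization loses. The details are in Appendix C.

### 4.4 Riemann–Liouville noise

**Theorem 4** (Constant and time-varying Hurst functions)**.**

*(a) Let $h:[0,1]\to(0,1)$ be Lipschitz. If $Q_N$ are $M_N$-factor laws with $\mathrm{KL}(Q_N\|P_N^{\mathrm{RL},h})=o(N)$, then*

$$\liminf_{N\to\infty}M_N/N\ \ge\ \mathrm{Leb}\{t:h(t)\neq1/2\}.$$

*(b) Let $h\equiv H\in(0,1)$ and $\eta>0$. For large $N$, $s_\eta(P_N^{\mathrm{RL},h})\le s_{\eta+1}(P_N^H)+C(H)\log^2N$.*

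Part (a) applies Theorem 2 in short time windows. Part (b) transfers the upper bounds on the saving in the table to (2). Both are proved in Appendix D.

**Limitation** Our results concern the joint law of the increments. They do not rule out accurate one-time marginals, which are the quantities in Theorem 1 of [19], or accuracy in weaker path metrics. A factor $\sqrt{\log N}$ remains open at $H=1/4$ and for $H>1/2$.

## 5 Constructions

This section shows that the lower bounds are attained, or nearly so. The proofs are in Appendix E.

### 5.1 Omitting well-separated increments

**Theorem 5.** *Let $H\in(0,1/2)$ and $\eta>0$. There is $c=c(H,\eta)>0$ such that, for large $N$, $s_\eta(P_N^H)$ is at least $cN^{2H}$ if $H<1/4$, at least $c\sqrt{N/\log N}$ if $H=1/4$, and at least $cN^{4H/(1+4H)}$ if $H>1/4$.*

The construction is the sampler of [19] with the exact covariance $K_N^H$ and with all but a sparse set of increments as inducing variables. For $H<1/2$, $H\ne1/4$, no other factor law improves on its saving by more than a constant factor.

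### 5.2 Wave packets for long memory

**Theorem 6.** *Let $H\in(1/2,1)$ and $A>0$. There is $c=c(H,A)>0$ such that, for large $N$, some Gaussian $M$-factor law $Q$ satisfies*

$$N-M\ge\frac{cN}{\log N},\qquad \mathrm{KL}(Q\|P_N^H)\le N^{-A}.$$

Here the residual variances follow an almost parabolic profile in each cell of length $O(\log N)$. Near frequency $\pi$, the matrix $K_N^H-D$ then acts as a row of harmonic oscillators, as in the semiclassical picture of [14]. We tune each ground-state energy to zero with exponential accuracy, which saves one variable per cell.

## 6 Conclusion

For $H\neq1/2$, a low-rank plus diagonal model needs almost one inducing variable per step to reproduce the joint law of fractional noise. The variables that can be saved number a power of $N$ for rough noise and nearly $N/\log N$, up to a factor $\sqrt{\log N}$, for long memory. A sampler that is accurate in this sense with $M\ll N$ must leave the class (3). Whether the square root in Theorem 2 can be removed remains open.

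## References

[1] J. Bourgain and A. Klein. Bounds on the density of states for Schrödinger operators. *Invent. Math.*, 2013.

[2] D. Burt, C. E. Rasmussen, and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. In *ICML*, 2019.

[3] D. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *J. Mach. Learn. Res.*, 2020.

[4] P. Carmona and L. Coutin. Fractional Brownian motion and the Markov property. *Electron. Commun. Probab.*, 1998.

[5] W. Craig and B. Simon. Log Hölder continuity of the integrated density of states for stochastic Jacobi matrices. *Comm. Math. Phys.*, 1983.

[6] R. Daems, M. Opper, G. Crevecoeur, and T. Birdal. Variational inference for SDEs driven by fractional noise. In *ICLR*, 2024.

[7] M. Gebert and C. Rojas-Molina. Lifshitz tails for the fractional Anderson model. *J. Stat. Phys.*, 2020.

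[8] M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.*, 1983.

[9] J. R. M. Hosking. Fractional differencing. *Biometrika*, 1981.

[10] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 1937.

[11] B. Mandelbrot and J. Van Ness. Fractional Brownian motions, fractional noises and applications. *SIAM Review*, 1968.

[12] L. Ning, T. Georgiou, A. Tannenbaum, and S. Boyd. Linear models based on noisy data and the Frisch scheme. *SIAM Review*, 2015.

[13] O. Reiersøl. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 1941.

[14] B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A*, 1983.

[15] Ya. G. Sinai. Self-similar probability distributions. *Theory Probab. Appl.*, 1976.

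[16] E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. In *NeurIPS*, 2006.

[17] M. L. Stein. Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statistics*, 2014.

[18] L. E. Thomas. Time dependent approach to scattering from impurities in a crystal. *Comm. Math. Phys.*, 1973.

[19] A. Tong, T. Nguyen-Tang, T. Tran, and J. Choi. Learning fractional white noises in neural stochastic differential equations. In *NeurIPS*, 2022.

## A Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $[N]=\{1,\dots,N\}$. Positive constants $c,C$ may change between lines and depend only on the parameters allowed in the statement being proved.

By the min–max principle, a perturbation of rank $m$ changes $\nu(\cdot,\varepsilon)$ by at most $m$, and

$$\nu(A+E,\varepsilon+\|E\|)\ge\nu(A,\varepsilon),\qquad \nu(A+E,\varepsilon+\varepsilon')\ge\nu(A,\varepsilon)-\|E\|_1/\varepsilon'.\tag{4}$$

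Let $K\succ0$, let $Q$ have covariance $\Sigma$, and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $K^{-1/2}\Sigma K^{-1/2}$. Since Gaussians maximize entropy for a given covariance,

$$\mathrm{KL}(Q\|\mathcal N(0,K))\ge\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,K))=\tfrac12\sum_j\varphi(\mu_j),\tag{5}$$

where $\varphi(t)=t-1-\log t$. For $\tau\le1$, we have $\varphi(t)\ge\tau^2/4$ whenever $|t-1|\ge\tau$.

The function $1/f$ is integrable for every $H$, and

$$(K_N^H)^{-1}\preceq T_N(1/f).\tag{6}$$

Indeed, $y^\top K^{-1}y=\max_v(2y^\top v-v^\top Kv)$, and pointwise $2\operatorname{Re}(\hat y\,\overline{\hat v})-f|\hat v|^2\le|\hat y|^2/f$.

**Lemma 1.** *Let $K\succ0$ have unit diagonal, and let $Q$ be an $M$-factor law with $\mathrm{KL}(Q\|\mathcal N(0,K))\le\eta$, where $\eta>0$. There is a diagonal $D'$ with entries in $[0,4]$ such that, for all $\varepsilon\in(0,1]$,*

$$\nu(K-D',\varepsilon)\ge N-M-25N(\eta/N)^{1/3}/\varepsilon.$$

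*Proof.* Put $\tau=(\eta/N)^{1/3}$. We may assume $\tau\le1$. By (5), at most $8\eta/\tau^2=8\tau N$ indices satisfy $|\mu_j-1|\ge\tau$. Hence $\Sigma-K=L+E$ with $\operatorname{rank}L\le8\tau N$ and $\|E\|_1\le\tau\operatorname{tr}K=\tau N$.

Let $S=\{a:D_{aa}>4\}$. Since $\operatorname{tr}K_{SS}=|S|$, at least $|S|/2$ eigenvalues of $K_{SS}$ are at most $2$. On the span of their eigenvectors, $v^\top\Sigma v\ge2v^\top Kv$. Thus at least $|S|/2$ of the $\mu_j$ are at least $2$, and (5) gives $|S|\le16\eta\le16\tau N$.

Obtain $D'$ from $D$ by setting the entries in $S$ to zero. Then $K-D'=(R+D-D'-L)-E$, and the bracket has rank at most $M+24\tau N$. Apply (4). ∎

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 2

**Step 1: continuing the symbol.** For $\operatorname{Im}w>0$, using principal branches, set

$$F(w)=c_H(1-\cos w)\sum_{n\ge0}\Big[(w+2\pi n)^{-1-2H}+(2\pi-w+2\pi n)^{-1-2H}\Big].$$

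This function is holomorphic, extends continuously to $\mathbb R\setminus2\pi\mathbb Z$, and equals $f$ on $(0,2\pi)$. On bounded sets,

$$|F(w)|\le C\big(1+\operatorname{dist}(\operatorname{Re}w,2\pi\mathbb Z)^{1-2H}\big).$$

Since $1-2H>-1$, uniform integrability shows that $z\mapsto F(\cdot+z)$ is continuous from $\{\operatorname{Im}z\ge0\}$ to $L^1(0,2\pi)$.

Let $A(z)=T_N(F(\cdot+z))-D$. Deleting its first row and last column gives

$$A^\circ(z)=T_{N-1}\big(e^{i\theta}F(\theta+z)\big)-D^\circ,\qquad\|D^\circ\|\le\Lambda.$$

The determinant of $A^\circ(z)$ is holomorphic for $\operatorname{Im}z>0$ and continuous up to the real axis. With $v_\theta=(e^{ia\theta})_{a\in[N]}$, we have

$$T_N(\chi)=\frac1{2\pi}\int_0^{2\pi}\chi(\theta)\,v_\theta v_\theta^*\,d\theta.\tag{7}$$

Hence $\log|\det A^\circ(z)|\le\|A^\circ(z)\|_1\le CN$ on bounded sets of $z$.

**Step 2: an imaginary shift.** Let $w=\theta+iy$ with $\theta\in[0,2\pi]$ and $y\to\infty$. Comparing the series with its integral gives

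$$\sum_{n\ge0}[\cdots]=\frac{w^{-2H}+(2\pi-w)^{-2H}}{4\pi H}+O(y^{-1-2H})=y^{-2H}\Big(\frac{\cos\pi H}{2\pi H}+O(1/y)\Big).$$

Also $1-\cos w=-\frac12e^ye^{-i\theta}(1+O(e^{-y}))$. Therefore, uniformly in $\theta$,

$$e^{i\theta}F(\theta+iy)=-\frac{c_H}{4\pi H}\,e^yy^{-2H}\big(\cos\pi H+O(1/y)\big).$$

Since $H\neq1/2$, we can fix $y\ge1$ so that the real part has constant sign and modulus at least $\Lambda+1$. Then $|\operatorname{Re}\langle v,A^\circ(iy)v\rangle|\ge|v|^2$ for all $v$, and so

$$|\det A^\circ(iy)|\ge1.\tag{8}$$

**Step 3: small real shifts.** Let $k=\nu(K_N^H-D,\varepsilon)$. We may assume that $N$ is large and $k\ge N^{2/3}$. Put $m=\lfloor k/2\rfloor$ and $\rho=m/(e^2N)$. For real $z$ with $|z|\le\rho$ and $U=\operatorname{diag}(e^{iaz})$,

$$A(z)=U^*(K_N^H-D)U+T_N(\chi_z),\qquad\chi_z=F(\cdot+z)-f(\cdot+z).$$

The function $\chi_z$ is bounded in $L^1$ and vanishes when $\theta+z\in(0,2\pi)$. Viewed on the circle, it is supported in $[-\rho,\rho]$.

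On this arc, replace the left factor $v_\theta$ in (7) by its Taylor polynomial of degree $m-1$ at $0$. The resulting matrix has rank at most $m$. It differs from $T_N(\chi_z)$ in operator norm by at most

$$CN\,(N\rho)^m/m!\le CNe^{-m}\le e^{-k/4}.$$

Set $\varepsilon'=\varepsilon+e^{-k/4}\le3/4$. By (4), $\nu(A(z),\varepsilon')\ge k/2$. Passing to a submatrix does not increase singular values, so $\nu(A^\circ(z),\varepsilon')\ge k/2-1\ge k/4$. Consequently

$$\log|\det A^\circ(z)|\le CN-\tfrac k4\log(1/\varepsilon'),\qquad z\in[-\rho,\rho].\tag{9}$$

**Step 4: subharmonicity.** Consider the fixed half-disc $\{|z|<2y,\ \operatorname{Im}z>0\}$. Its Poisson kernel at $iy$ is positive and continuous on $[-1,1]$. The harmonic measure of $[-\rho,\rho]$ is therefore at least $c\rho\ge c'k/N$. The function $\log|\det A^\circ|$ is subharmonic and at most $CN$ on the boundary. From (8) and (9),

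$$0\le CN-c\,\frac{k^2}N\log(1/\varepsilon').$$

Finally, $\log(1/\varepsilon')\ge c\min\{\log(1/\varepsilon),k\}$. Hence $k^2\log(1/\varepsilon)\le CN^2$ or $k^3\le CN^2$. All constants are uniform for $H$ in compact subsets of $(0,1)\setminus\{1/2\}$.

**The fractional Laplacian.** Take $F(w)=e^{-is(w-\pi)}(1-e^{iw})^{2s}$, so that $F(\theta+iy)=e^{sy}e^{-is(\theta-\pi)}(1+o(1))$. If $s>1/2$, then $-\operatorname{Re}(e^{i\theta}F(\theta+iy))\to\infty$ uniformly, and the proof is unchanged. If $s<1/2$, then $\operatorname{Re}F(\theta+iy)\to\infty$ uniformly, and we use $A$ in place of $A^\circ$. ∎

### B.2 Proof of Theorem 1

The claim is trivial if $N/\eta\le64$. Otherwise take $\varepsilon=(\eta/N)^{1/6}$. Lemma 1 and Theorem 2 with $\Lambda=4$ give

$$N-M\le \frac{CN}{\sqrt{\log(1/\varepsilon)}}+CN^{2/3}+25N\varepsilon.$$

The first term absorbs the last. ∎

## C Proof of Theorem 3

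Let $H<1/2$, $K=K_N^H$ and $G=K^{-1}$. Let $g(j)$ be the Fourier coefficients of $1/f$.

### C.1 The precision matrix

**Lemma 2.** *There is $c_0>0$ such that $g(j)=c_0|j|^{-2H}+O(|j|^{-1-2H})$. For $a,b\in[N]$,*

$$G_{ab}\ge|r(a-b)|>0,\qquad|G_{ab}-g(a-b)|\le C\operatorname{dist}(b,\mathbb Z\setminus[N])^{-2H}.$$

*Proof.* By (1), the function $1/f-(2/c_H)|2\sin\frac\theta2|^{2H-1}$ is smooth on the circle away from $0$. Near $0$, its $i$-th derivative is $O(|\theta|^{4H-i})$. Cutting off smoothly at $|\theta|\asymp1/|j|$ and integrating by parts three times bounds its Fourier coefficients by $C|j|^{-1-4H}$. The coefficients of $|2\sin\frac\theta2|^{2H-1}$ are a positive constant times $\Gamma(|j|+\frac12-H)/\Gamma(|j|+\frac12+H)$ [9]. This gives the asymptotics.

We have $r(j)<0$ for $j\ne0$ and $\sum_jr(j)=0$. Thus $J=I-K$ is entrywise nonnegative with row sums below one. It follows that $G=\sum_nJ^n\ge I+J$ entrywise.

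Fix $b$, and let $g^b=(g(a-b))_{a\in[N]}$ and $m_b=\sup_{j\notin[N]}|g(j-b)|$. Since $r*g=\delta_0$,

$$|(Kg^b)_a-\delta_{ab}|\le m_b\sum_{j\notin[N]}|r(a-j)|=m_b(K\mathbf 1)_a.$$

Multiplying by the entrywise nonnegative matrix $G$ gives $|g(a-b)-G_{ab}|\le m_b$. ∎

### C.2 The bound $N^{2H}$

Let $Q$ satisfy (3) with divergence at most $\eta$, and let $k=N-M\ge1$. By (5), all $\mu_j$ lie in $[c,C]$ and $\sum_j(\mu_j-1)^2\le C$.

Let $t_1\ge\dots\ge t_N$ be the eigenvalues of $T=D^{1/2}GD^{1/2}$. They are also the eigenvalues of $K^{-1/2}DK^{-1/2}$. Interlacing gives $t_j\le\mu_j$ for all $j$, and $t_j\ge\mu_{j+M}$ for $j\le k$. Hence

$$\|(T-I)_+\|_F\le C,\qquad\sum_{j\le k}(1-t_j)_+\le C\sqrt k,\qquad t_k\ge c.\tag{10}$$

Since $G_{aa}\le C$ and $D\preceq\Sigma\preceq CK$,

$$ck\le\operatorname{tr}T\le C\,\mathbf 1^\top D\mathbf 1\le C\,\mathbf 1^\top K\mathbf 1=CN^{2H}.$$

This proves the theorem for $H\le1/4$.

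### C.3 The bound $N^{4H/(1+4H)}$

Let $H>1/4$. We may assume that $N$ is large and $k\ge N^{4H/(1+4H)}$, so that $N/k=o(k)$.

**A subspace.** Divide $[N]$ into consecutive *cells* of length $m=\lceil8N/k\rceil$. Group them into *blocks* $I_1,I_2,\dots$ of length $\ell=\lambda m$, where the integer $\lambda$ will be chosen large. The last cell and block may be shorter. Put $\gamma=\ell^{-2H}$.

For a vector $x$, write $y=D^{1/2}x$ and $q_i=\sum_{a\in I_i}|y_a|$. Let $V$ consist of those $x$ in the span of the top $k$ eigenvectors of $T$ such that

- $y$ sums to zero on every cell, and
- $x$ vanishes within distance $\lambda\ell$ of $\mathbb Z\setminus[N]$.

For fixed $\lambda$, these are at most $k/8+o(k)$ linear conditions. Hence $\dim V\ge k/2$.

**Absolute values and localization.** Let $\kappa(j)=(1-|j|/(2\ell))_+$, a positive definite sequence. We claim that, for large $\lambda$ and all $x\in V$,

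$$\sum_{a,b}T_{ab}\kappa(a-b)|x_ax_b|-x^\top Tx\ge c\gamma\sum_iq_i^2.\tag{11}$$

Constants in the proof of this claim do not depend on $\lambda$. The left side is $\mathcal G-\mathcal L$, where

$$\mathcal G=\sum_{a,b}G_{ab}\kappa(a-b)(|y_ay_b|-y_ay_b),\qquad\mathcal L=\sum_{a,b}G_{ab}(1-\kappa(a-b))y_ay_b.$$

Every term of $\mathcal G$ is nonnegative. Suppose $a,b$ lie in the same block and in the support of $y$. Then $\kappa(a-b)\ge1/2$, and Lemma 2 gives $G_{ab}\ge c\gamma$. Indeed, for $|a-b|$ below a fixed constant we use $G_{ab}\ge|r(a-b)|$, and otherwise we use $G_{ab}\ge(c_0/2-C\lambda^{-2H})\gamma$. As $y$ sums to zero on each block,

$$\mathcal G\ge c\gamma\sum_iq_i^2.$$

For $\mathcal L$, apply (6) to $y^\top Gy$ and Lemma 2 to the terms containing $\kappa$. With $L(j)=g(j)(1-\kappa(j))$, this gives

$$\mathcal L\le\sum_{a,b}L(a-b)y_ay_b+C\lambda^{-2H}\gamma\sum_iq_i^2.$$

Lemma 2 also implies $|L(j+1)-L(j)|\le C(\ell+|j|)^{-1}(1+|j|)^{-2H}$. Summing over at most $m$ steps yields

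$$|L(j')-L(j)|\le C\lambda^{2H-1}\gamma\,(1+|j|/\ell)^{-1-2H},\qquad|j'-j|\le m.$$

Let $a'$ be the first site in the cell of $a$. Because $y$ sums to zero on cells, we may replace $L(a-b)$ by $L(a-b)-L(a'-b)$. Therefore

$$\Big|\sum_{a,b}L(a-b)y_ay_b\Big|\le C\lambda^{2H-1}\gamma\sum_{i,i'}\frac{q_iq_{i'}}{(1+|i-i'|)^{1+2H}}\le C\lambda^{2H-1}\gamma\sum_iq_i^2.$$

Both powers of $\lambda$ are negative. Fixing $\lambda$ large proves (11).

**Averaging.** Let $\Pi$ be the orthogonal projection onto $V$, and draw $x\sim\mathcal N(0,\Pi)$. Define

$$n_i=\sum_{a\in I_i}\Pi_{aa},\qquad Z^2=\sum_in_i^2,\qquad\Xi_{ab}=\kappa(a-b)\,\mathbb E|x_ax_b|.$$

There are at most $k$ blocks and $\sum_in_i\ge k/2$, so $Z\ge\sqrt k/2$.

By the Schur product theorem, $\Xi\succeq0$. Moreover, $\operatorname{tr}\Xi=\operatorname{tr}\Pi$ and $\|\Xi\|_F^2\le\sum_{|a-b|<2\ell}\Pi_{aa}\Pi_{bb}\le CZ^2$. By (10), the expectation of the left side of (11) is

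$$\operatorname{tr}((T-I)\Xi)+\operatorname{tr}((I-T)\Pi)\le CZ+C\sqrt k\le CZ.$$

On the other hand, $T\succeq t_k\Pi$ gives $\Pi_{aa}\le CT_{aa}\le CD_{aa}$. Hence $\mathbb E|y_a|=\sqrt{2D_{aa}\Pi_{aa}/\pi}\ge c\,\Pi_{aa}$, and $\mathbb Eq_i^2\ge cn_i^2$.

Now (11) gives $\gamma Z^2\le CZ$, so $\gamma\sqrt k\le C$. Since $\gamma\ge c(k/N)^{2H}$, we obtain $k\le CN^{4H/(1+4H)}$. ∎

## D Proof of Theorem 4

Set $\psi_H(u)=\big(u_+^{H-1/2}-(u-1)_+^{H-1/2}\big)/\Gamma(H+1/2)$, where a power of a nonpositive argument is read as zero. By [11], the variables $\|\psi_H\|_{L^2}^{-1}\int_{-\infty}^a\psi_H(a-s)\,dW_s$, $a\in\mathbb Z$, form fractional Gaussian noise.

**(a)** Let $X_a$ be the increments of (2), scaled to unit variance, and let $K$ be their covariance. Each increment has a nonzero component independent of all earlier ones, so $K\succ0$.

Divide $[N]$ into windows of $n$ steps, and in each window freeze $h$ at its value $H$ at the left endpoint. The integral in (2) is Lipschitz in $L^2$ as a function of the exponent, uniformly in $t$ and on compact sets of exponents. Thus, inside the window, with $\widetilde W_s=\sqrt N\,W_{s/N}$,

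$$N^H(B_{a/N}-B_{(a-1)/N})=\int_0^a\psi_H(a-s)\,d\widetilde W_s+O_{L^2}(nN^{H-1}).$$

For each window, replace the driving noise before the window by an independent infinite past, and divide the integral by $\|\psi_H\|_{L^2}$. Call the result $Y_a$. Its covariance $K'$ is block diagonal, with a block $K_n^H$ for each full window.

At the $i$-th step of a window, the replacement changes the integral by a variable of variance at most $2\int_i^\infty\psi_H^2\le Ci^{2H-2}$. Normalizing a vector at most doubles its distance from a unit vector. Hence $N^{-1}\mathbb E|X-Y|^2\to0$ as $N\to\infty$ and then $n\to\infty$. Since $\|K-K'\|_1\le2(N\,\mathbb E|X-Y|^2)^{1/2}$,

$$\omega_n:=\limsup_{N\to\infty}\|K-K'\|_1/N\longrightarrow0\quad\text{as }n\to\infty.$$

Fix $\varepsilon\le1/4$ and $\zeta>0$. Apply Lemma 1 to $K$ and pass to $K'$ using (4). Use Theorem 2, at level $2\varepsilon$, in the full windows with $|H-1/2|\ge\zeta$, and the trivial bound in the others. This gives

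$$\limsup_{N\to\infty}\Big(1-\frac{M_N}N\Big)\le\mathrm{Leb}\{|h-\tfrac12|\le2\zeta\}+C_\zeta\Big(\frac1{\sqrt{\log(1/(2\varepsilon))}}+n^{-1/3}\Big)+\frac{\omega_n}\varepsilon.$$

Let $n\to\infty$, then $\varepsilon\to0$, then $\zeta\to0$.

**(b)** After rescaling, $K_N^H=K^{\mathrm{RL}}+K^Z$. Here $K^{\mathrm{RL}}$ is the covariance of the Riemann–Liouville increments, and $K^Z$ is that of the unit increments of the independent process

$$Z_t=c\int_0^\infty\big((t+s)^{H-1/2}-s^{H-1/2}\big)\,dW'_s.$$

As an $L^2$-valued function, $Z_t$ is holomorphic for $\operatorname{Re}t>0$. By scaling, its norm is at most $C|t|^H$ for $|\arg t|\le\pi/3$. On each dyadic interval $[2^i,2^{i+1}]$ meeting $[1,N]$, its Taylor polynomial of degree $C\log N$ about the midpoint therefore has error at most $N^{-10}$. Hence $K^Z=R'+E$, with $R'\succeq0$, $\operatorname{rank}R'\le C\log^2N$ and $\|E\|\le N^{-5}$.

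Suppose an $M$-factor law with covariance $\Sigma$ has divergence at most $\eta$ from $\mathcal N(0,K^{\mathrm{RL}})$. By (5) and data processing,

$$\mathrm{KL}(\mathcal N(0,\Sigma+K^Z)\|P_N^H)\le\eta.$$

The corresponding $\mu_j$ lie in a compact subset of $(0,\infty)$ depending only on $\eta$. By (6), $\|(K_N^H)^{-1}\|\le CN$. Removing $E$ thus moves each $\mu_j$ by $O(N^{-4})$ and the divergence by $o(1)$. The remaining covariance $\Sigma+R'$ has the form (3) with rank at most $M+C\log^2N$. ∎

## E Proofs for the constructions

### E.1 Proof of Theorem 5

For $k\le N/6$, let $S$ consist of $k$ sites in the middle third of $[N]$, with spacing $\lfloor N/(3k)\rfloor$. Draw the other $N-k$ coordinates from their true law. Given these, draw the coordinates in $S$ independently from their true conditional marginals. This is an $(N-k)$-factor law.

The true conditional covariance on $S$ is $\Omega=(G_{SS})^{-1}$. By the chain rule, the divergence equals $\mathrm{KL}(\mathcal N(0,\operatorname{diag}\Omega)\|\mathcal N(0,\Omega))$.

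By Lemma 2, $G_{SS}=\Delta+E$, where $\Delta$ is diagonal with entries in $[1,C]$ and

$$\|E\|_F^2\le C\omega,\qquad\omega=k\,(k/N)^{4H}\sum_{1\le j<k}j^{-4H}.$$

For small $\omega$, the spectrum of $\Omega$ lies in $[c,2]$ and $\|\Omega-\Delta^{-1}\|_F^2\le C\omega$. By the formula in (5), the divergence is at most $C\omega$.

Up to constants, $\omega$ is at most $k^2N^{-4H}$ for $H<1/4$, at most $k^2N^{-1}\log N$ for $H=1/4$, and at most $k^{1+4H}N^{-4H}$ for $H>1/4$. Choose $k$ as in the statement, with $c$ small. ∎

### E.2 Proof of Theorem 6

Changing the sign of every second coordinate preserves factor laws. It turns $K_N^H$ into $\widetilde K=T_N(\tilde f)$, where $\tilde f(\theta)=f(\pi+\theta)$ has Fourier coefficients $\tilde r(j)=(-1)^jr(j)$. The function $\tilde f$ is even and extends holomorphically to $|\operatorname{Re}\theta|<\pi$.

**Step 1: a lower bound on the symbol.** For $j\ge1$,

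$$r(j)=H(2H-1)\int_{-1}^1(1-|u|)(j+u)^{2H-2}du.$$

Since $t^{2H-2}$ is the Laplace transform of a positive function, $r(j)=\int_0^1x^j\,d\sigma(x)$ for a nonzero positive measure $\sigma$ on $(0,1)$. Abel summation gives, for $0<\theta<2\pi$,

$$f(\theta)=1+\int_0^1\Big(\frac{1-x^2}{1+x^2-2x\cos\theta}-1\Big)d\sigma(x).$$

This is a convex function of $\cos\theta$, with positive finite derivative at $\cos\theta=-1$. Its tangent line there gives $\beta>0$ such that, with $f_0=f(\pi)>0$,

$$\tilde f(\theta)\ge f_0+\beta(2-2\cos\theta),\qquad\tilde f(\theta)=f_0+\beta\theta^2+O(\theta^4)\ \text{ near }0.\tag{12}$$

**Step 2: one packet.** For a large integer $n$, let $v(x)=e^{-x^2/(2n)}$ on $\mathbb Z$, and let $\phi_n$ be the density of $\mathcal N(0,1/n)$. Then

$$w(x):=(\tilde r*v)(x)=\int_{\mathbb R}\tilde f(\theta)e^{i\theta x}\phi_n(\theta)\,d\theta.$$

The range $|\theta|>1$ contributes $O(\sqrt n\,e^{-n/2})$. For $|x|\le n/2$, shift $[-1,1]$ to height $y=x/n$. The vertical sides also contribute $O(\sqrt n\,e^{-n/2})$, so

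$$w(x)=v(x)\int_{-1}^1\tilde f(\theta+iy)\phi_n(\theta)\,d\theta+O(\sqrt n\,e^{-n/2}).$$

In this range $v(x)\ge e^{-n/8}$. Taylor expansion and (12) show that the real number $d(x)=w(x)/v(x)$ satisfies

$$d(x)=\tilde f(iy)+\frac{\tilde f''(iy)}{2n}+O(n^{-2})=f_0-\beta y^2+\frac\beta n+O(y^4+n^{-2}).$$

Fix a small $\rho\in(0,1/2)$ and put $\ell=\lfloor\rho n\rfloor$. For large $n$ and $|x|\le\ell$,

$$d(x)>0,\qquad f_0-d(x)\ge\beta\Big(\frac{0.9\,x^2}{n^2}-\frac{1.1}n\Big).\tag{13}$$

For $|x|>\ell$, shift the contour to height $\rho\operatorname{sign}(x)$ instead. This gives $|w(x)|\le C\sqrt n\,e^{-n\rho^2/2}$.

**Step 3: many small eigenvalues.** Place $k=\lfloor N/(2\ell+1)\rfloor$ disjoint cells of length $2\ell+1$ in $[N]$. Let $D$ equal the translate of $d$ on each cell, and zero on leftover sites.

Let $v^{\rm in}=v\mathbf 1_{|x|\le\ell}$ and $v^{\rm out}=v-v^{\rm in}$. In coordinates centered on a cell, $(\widetilde K-D)v^{\rm in}$ equals $-\tilde r*v^{\rm out}$ inside the cell and $w-\tilde r*v^{\rm out}$ outside it. Since $|\tilde r|\le1$, every entry is $O(e^{-cn})$. The $k$ packets have disjoint supports and norm at least one. Therefore

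$$\nu(\widetilde K-D,\varepsilon)\ge k,\qquad\varepsilon=CNe^{-cn}.\tag{14}$$

**Step 4: the other eigenvalues are positive.** By (12),

$$u^\top(\widetilde K-D)u\ge\beta\sum_{a<N}(u_{a+1}-u_a)^2+\sum_a(f_0-D_{aa})u_a^2.$$

Call $\{|x|\le1.2\sqrt n\}$ the *core* of a cell. By (13), for large $n$, $f_0-D_{aa}$ is at least $-1.1\beta/n$ on cores and at least $0.1\beta/n$ elsewhere.

A core has $q\le2.4\sqrt n+1$ sites. If $u$ sums to zero on it, the spectral gap of the path graph gives

$$\sum_{\text{edges in the core}}(u_{a+1}-u_a)^2\ge4\sin^2\Big(\frac\pi{2q}\Big)\sum_{\text{core}}u_a^2\ge\frac{1.6}n\sum_{\text{core}}u_a^2.$$

Hence the quadratic form is at least $0.1\beta|u|^2/n$ on a subspace of codimension $k$. At most $k$ eigenvalues of $\widetilde K-D$ lie below $0.1\beta/n$.

**Step 5: conclusion.** Take $n=\lceil C_1\log N\rceil$ with $C_1$ large, so that $\varepsilon<0.1\beta/n$. By (14) and Step 4, exactly $k$ eigenvalues of $\widetilde K-D$ lie in $[-\varepsilon,\varepsilon]$, and the rest are positive. Thus $\widetilde K=R+D+E$, with $R\succeq0$ of rank $N-k$ and $\|E\|\le\varepsilon$.

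Since $\widetilde K\succeq f_0I$, the formula in (5) gives

$$\mathrm{KL}\big(\mathcal N(0,R+D)\,\|\,\mathcal N(0,\widetilde K)\big)\le CN\varepsilon^2\le N^{-A},$$

provided $C_1$ is large enough in terms of $H$ and $A$. The saving is $k\ge cN/\log N$. ∎
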